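\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}
\usepackage[ruled]{algorithm2e}

\newcommand{\bmu}{\bm{\mu}}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\es}{\eta^*_{\tth}}
\newcommand{\eop}{\hfill{$\blacksquare$}}
\newcommand{\pf}[1]{\medskip\noindent\underline{\textbf{Proof of #1:}}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Participation game for fake posts: a short proof of its design theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tags supplied by users can help an online social network (OSN) recognise fake posts, provided enough users agree to tag. Agarwal and Kavitha designed rewards and warnings for a mean-field participation game. They showed that, for polynomial user response, the game has a Nash equilibrium (NE) meeting prescribed identification levels, and at most one other NE.

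We give a short, self-contained proof that covers every admissible output of their design algorithm. As in their proof, success is judged at every profile by the limiting fractions of fake tags. We solve no differential equation and need no formula for the limits under the warning. It suffices to evaluate the drift of the tagging process at the two target levels, and to use one payoff identity. The argument also gives the exact condition for the second NE to exist.
\end{abstract}

\section{Introduction}
Fake posts spread quickly on OSNs, and the users who read them are a natural source of evidence against them. Users' flags serve this purpose in \cite{crowd}. In \cite{tagging}, earlier tags are turned into a warning that guides later users, and \cite{robust} adapts such warnings to adversaries who tag every post as real.

The authors of \cite{AK} let the users decide whether to tag and whether to read the warning. Their main result, \cite[Theorem 2]{AK}, concerns a polynomial response to the warning. It provides a game with an NE that achieves actuality identification (AI): among non-adversarial users, a share of at least $\theta$ flags a fake post and a share of at most $\delta$ flags a real one. It also names the only other possible NE. The same work forms Chapter 6 of \cite{thesis}. We know of no other treatment, and we compare with the proof in \cite{AK}.

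That proof applies the ordinary differential equation (ODE) method of stochastic approximation (\cite{KY}). It integrates a piecewise linear ODE regime by regime, and obtains a two-branch formula for each limit. It then locates the design relative to the break points, uses the monotonicity of the formulas, and examines the candidate equilibria by their supports.

Our proof replaces these steps with three observations: (i) a supermartingale gives convergence of the tags directly, (ii) one payoff identity describes all equilibria, and (iii) a limit lies above a target exactly when the drift at that target is positive. The third saves the most work. At the two targets, the drift is an affine function of the share of users who skip the warning. The roots of these two functions are precisely the end points of the interval from which \cite{AK} picks that share.

The tools are classical. The tagging process is an urn of Hill, Lane and Sudderth \cite{HLS}, and Lemma \ref{lem_conv} is a special case of their strong law. We prove it by the supermartingale argument of Robbins and Siegmund \cite{RS}. Uniqueness of a fixed point through a decreasing ratio is a standard device for concave maps (\cite{Kras}). The model and the design are from \cite{AK}, where the sign of the drift is already used to show stability. The only result that the proofs of our theorems quote is that a non-negative supermartingale converges with probability (w.p.) $1$.

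Theorems \ref{thm_general}--\ref{thm_second} are numbered as in \cite{AK}. We use the notion of success on which the proofs in \cite{AK} rest. A few boundary cases of the original statements fail under other readings; sub-section \ref{sec_boundary} identifies them.

\section{System Description}
A post has actuality $u\in\{F,R\}$ (fake or real), and is fake w.p. $p$. A fraction $\mu_a$ of the users are adversaries, who tag every post as real. The others have total mass $m:=1-\mu_a$, and each chooses one of three actions:
\begin{itemize}
\item type $0$ users do not tag;
\item type $1$ users skip the warning, and tag the $u$-post as fake w.p. $\alpha_u$;
\item type $2$ users read the warning $\omega(\beta)$, where $\beta$ is the current fraction of fake tags, and tag the $u$-post as fake w.p. $r(\alpha_u,\omega(\beta))$.
\end{itemize}
We call $r$ the \underline{response function}, and take $\beta\mapsto r(\alpha_u,\omega(\beta))$ to be a continuous map of $[0,1]$ into itself.

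\subsection{Objectives of the OSN}
A profile $\bmu=(\mu_0,\mu_1,\mu_2)$ lists the masses of the three types, which sum to $m$. For $i=1,2$, let $\nu_i:=\mu_i/(1-\mu_0)$ be the share of type $i$ among the participants. The targets $\theta,\delta$ refer to the non-adversarial participants. Hence the overall fraction of fake tags should be at least $\theta(\nu_1+\nu_2)$ for the $F$-post, and at most $\delta(\nu_1+\nu_2)$ for the $R$-post.

\section{Participation game}
Let $\beta_{u,k}$ be the fraction of fake tags among the first $k$ tags of the $u$-post. The probability of success at $\bmu$ is
\begin{align}\label{eq_q}
q(\bmu)&:=p\,P\Big(\liminf_k\beta_{F,k}\ge\theta(\nu_1+\nu_2)\Big)\nonumber\\
&\quad+(1-p)P\Big(\limsup_k\beta_{R,k}\le\delta(\nu_1+\nu_2)\Big).
\end{align}
When the fractions have deterministic limits, as assumed in the analysis of \cite{AK}, this is \cite[eq. (10)]{AK}.

On success, the participants share a reward of $R>0$ per user of the OSN, with weight $\gamma>1$ for type $2$ and weight $1$ for the rest. Reading the warning costs $C_e$. Tagging and abstaining have base utilities $Q_p$ and $Q_{np}$. With $W:=\mu_1+\mu_a+\gamma\mu_2$, the utilities are
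\begin{align}\label{eq_U}
U(0,\bmu)&=Q_{np},\qquad U(1,\bmu)=Q_p+Rq(\bmu)/W,\nonumber\\
U(2,\bmu)&=Q_p-C_e+\gamma Rq(\bmu)/W.
\end{align}
Following the proof of \cite[Theorem 1]{AK}, we apply \eqref{eq_q} also at $\bmu=(m,0,0)$, where $\nu_1=\nu_2=\beta_{u,k}=0$. If $\mu_a=0$, nobody tags at this profile; we keep these values and read $R/0$ as $+\infty$.

\begin{definition}
A profile $\bmu$ is an \underline{NE} of the mean-field game (MFG) if every action $s$ with $\mu_s>0$ maximises $U(\cdot,\bmu)$. It is an \underline{AI-NE} if in addition $q(\bmu)=1$. A game with an AI-NE is an \underline{AI game}.
\end{definition}

The following assumption holds throughout.

\noindent\textbf{(P)} $0<\alpha_R<\alpha_F<1$, $\theta>\alpha_F$, $\delta>\alpha_R$, $p\in(0,1)$, $\mu_a\in[0,1)$, $Q_p\ge Q_{np}$ and $C_e>0$.

\section{MFG: Dynamics and Design}
\subsection{Tagging dynamics}
Each new tag comes from a type $i$ user w.p. $\nu_i$, and otherwise from an adversary. Let $L_{u,k}$ be the indicator that tag $k+1$ is fake, minus $\beta_{u,k}$. If ${\cal F}_k$ is the history of the first $k\ge1$ tags, then
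\begin{align}\label{eq_rec}
\beta_{u,k+1}=\beta_{u,k}+\frac{L_{u,k}}{k+1},\quad E[L_{u,k}|{\cal F}_k]=g_u(\beta_{u,k}),
\end{align}
where $|L_{u,k}|\le1$ and the \underline{drift} is
\[
g_u(\beta):=\alpha_u\nu_1+\nu_2\,r(\alpha_u,\omega(\beta))-\beta.
\]

\begin{lemma}\label{lem_conv}
Suppose that $\beta^*\in[0,1]$ satisfies
\begin{align}\label{eq_sign}
\sgn g_u(\beta)=\sgn(\beta^*-\beta)\ \mbox{ for all }\beta\in[0,1].
\end{align}
Then $\beta_{u,k}\to\beta^*$ w.p. $1$. \eop
\end{lemma}

All proofs are collected in the Appendix. Condition \eqref{eq_sign} has a second use: \textit{to compare the limit with a target, evaluate the drift at the target.}

\subsection{Design of the rewards}
For $x\in[0,m]$, put $\bmu_x:=(0,x,m-x)$ and let $g_u^x$ be the drift at $\bmu_x$. The targets at these profiles are $\theta m$ and $\delta m$. Given $\eta\in(0,m)$, the rewards of \cite[eq. (11)]{AK} can be written as
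\begin{align}\label{eq_reward}
\begin{aligned}
\gamma&>1+\frac{p}{(1-p)(m-\eta)},\\
R&=C_e\Big(m-\eta+\frac1{\gamma-1}\Big).
\end{aligned}
\end{align}
Define
\[
x_\eta:=\eta+\frac{pR}{C_e}=\eta+p(m-\eta)+\frac{p}{\gamma-1}.
\]
The bound on $\gamma$ says precisely that $x_\eta<m$.

\begin{lemma}\label{lem_NE}
Let $\eta\in(0,m)$ and let $R,\gamma$ satisfy \eqref{eq_reward}. The NEs are exactly the profiles $\bmu_x$ with $x\in[\eta,m)$ and
\begin{align}\label{eq_NE}
C_e(x-\eta)=R\,(1-q(\bmu_x)).
\end{align}
\end{lemma}

Thus an NE with $q=1$ must be $\bmu_\eta$, and an NE with $q=1-p$ must be $\bmu_{x_\eta}$. The result of \cite{AK} for general response functions follows at once.

\begin{thm}\label{thm_general}
Let $\eta\in(0,m)$. Suppose that each $g_u^\eta$ has exactly one zero $\beta_u^\eta$ in $[0,1]$, with negative derivative there, and that $\beta_F^\eta\ge\theta m$ and $\beta_R^\eta\le\delta m$. Then $\beta_{u,k}\to\beta_u^\eta$ w.p. $1$ at $\bmu_\eta$. Moreover, for $R,\gamma$ as in \eqref{eq_reward}:

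\noindent(a) $\bmu_\eta$ is an AI-NE;

\noindent(b) no $\bmu_x$ with $x<\eta$ or $x=m$ is an NE;

\noindent(c) no profile with $\mu_0>0$ is an NE. \eop
\end{thm}

\section{The polynomial response function}
From now on, $\delta<\theta\le1$, and the response and warning are
\begin{align}\label{eq_poly}
r(\alpha,\omega)=\min\{c\alpha^a\omega^b,1\},\quad
\omega(\beta)=(w\alpha_R^{1-a}\beta)^{1/b},
\end{align}
where $a,b,c>0$ are given and $w>0$ is to be chosen. Put
\[
D:=(\alpha_F/\alpha_R)^a>1,\qquad \lambda:=cw\alpha_R.
\]
The further hypothesis $\theta>\delta/D$ of \cite{AK} then holds automatically. With $\lambda_R:=\lambda$ and $\lambda_F:=D\lambda$, the drift is
\begin{align}\label{eq_drift}
g_u^x(\beta)=\alpha_ux+(m-x)\min\{\lambda_u\beta,1\}-\beta.
\end{align}
The design uses the following quantities, for $l\in(\alpha_F,1]$:
\begin{align*}
\eta_l^*&:=\frac{(1-l)m}{1-\alpha_F},\qquad
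\overline\eta:=\frac{\delta m(\lambda m-1)}{\lambda\delta m-\alpha_R},\\
f(l)&:=\frac{\delta(m-\eta_l^*)}{D(\delta m-\alpha_R\eta_l^*)},\\
\kappa&:=\delta\big(D(1-\alpha_F)-1\big)-D\alpha_R,\\
K_\delta&:=\kappa^2-4\delta\alpha_R\alpha_FD.
\end{align*}
Algorithm \ref{alg} is that of \cite{AK}, with the slack variables for $w$ and $\eta$ replaced by the intervals that they describe.

\begin{algorithm}
\caption{The design of \cite{AK}}\label{alg}
\uIf{$\theta>f(\theta)$}{$\tth\gets\theta$}
\ElseIf{$K_\delta\ge0$}{
$\theta_2\gets(-\kappa+\sqrt{K_\delta})/(2D\alpha_R)$\;
pick $\epsilon>\max\{0,\theta-\theta_2\}$\;
$\tth\gets\min\big\{\max\{\theta_2,1-\frac{\delta(1-\alpha_F)}{\alpha_R}\}+\epsilon,1\big\}$}
(i) With $\Lambda:=\frac{\delta m-\alpha_R\es}{\delta m(m-\es)}$, pick $w$ such that
\[
\max\Big\{\frac1m,\frac1{D\tth m}\Big\}<\lambda<\min\Big\{\frac1{\delta m},\Lambda\Big\}.
\]
(ii) Pick $\eta\in(\overline\eta,\es]$.
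\end{algorithm}

\begin{thm}\label{thm_main}
Assume \textbf{(P)}, $\delta<\theta\le1$ and \eqref{eq_poly}, with success defined by \eqref{eq_q}. Let $(\tth,w,\eta)$ be any output of Algorithm \ref{alg}, and let $R,\gamma$ satisfy \eqref{eq_reward}. Then, at each $\bmu_x$ with $x>0$, $\beta_{u,k}$ converges w.p. $1$ to a constant $\beta_u^x$, and:

\noindent(i) $\bmu_\eta$ is an AI-NE, with $\beta_F^\eta\ge\tth m\ge\theta m$ and $\beta_R^\eta<\delta m$;

\noindent(ii) the only other possible NE is $\bmu_{x_\eta}$. It is an NE if and only if
\begin{align}\label{eq_second}
\alpha_Fx_\eta+(m-x_\eta)\min\{D\lambda\theta m,1\}<\theta m.
\end{align}
This condition implies $x_\eta>\es$, and is equivalent to it when $\tth=\theta$. \eop
\end{thm}

In particular, the AI-NE is the unique NE whenever $x_\eta\le\es$. Two more evaluations of the drift give the guarantees of \cite{AK} at the second profile.

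\begin{thm}\label{thm_second}
Under the hypotheses of Theorem \ref{thm_main}, $\beta_R^{x_\eta}<\delta m$ and $\beta_F^{x_\eta}\ge\alpha_Fm$. Further, $\beta_F^{x_\eta}\ge1/(D\lambda)$ if $x_\eta\le x_F:=\big(m-\frac1{D\lambda}\big)/(1-\alpha_F)$. \eop
\end{thm}

The next lemma says when the algorithm has an output. The proofs of the theorems do not use it.

\begin{lemma}\label{lem_feas}
Assume \textbf{(P)} and $\delta<\theta\le1$. If $\theta\le f(\theta)$, then $K_\delta\ge0$, so $\tth$ is always defined. Choices (i) and (ii) of Algorithm \ref{alg} are possible if and only if $\tth<1$. This can be arranged if and only if $\theta<1$. \eop
\end{lemma}

Hence, for polynomial response, an AI game can be designed whenever \textbf{(P)} holds and $\delta<\theta<1$, however small the gap $\alpha_F-\alpha_R$ is. The restriction $\tth<1$ is missing from \cite[Lemma 5]{AK}.

\subsection{Boundary cases}\label{sec_boundary}
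The following remarks relate our statements to the wording of \cite{AK}. None is needed for the proofs.

$\bullet$ \textit{Existence of the second NE.} The statement of \cite[Theorem 2(ii)]{AK} could be read as saying that $x_\eta>\es$ makes $\bmu_{x_\eta}$ an NE. Its proof also requires $\beta_F^{x_\eta}<\theta m$, which is \eqref{eq_second}, and this requirement cannot be dropped. Take $m=a=1$, $\alpha_R=1/5$, $\alpha_F=\delta=1/4$, $\theta=1/2$ and $p=1/26$. Then $f(\theta)=4/7$ and $\theta_2=(17+\sqrt{33})/32$. The choices $\tth=4/5$, $\lambda=26/25$, $\eta=\es=4/15$ and $\gamma=2$ are admissible, with $\Lambda=59/55$ and $\overline\eta=1/6$. Here $x_\eta=1/3>\es$, but the left side of \eqref{eq_second} is $31/60>1/2$.

$\bullet$ \textit{Ties.} Success is first defined in \cite[eq. (6)]{AK} through $\liminf_kP(\beta_{F,k}\ge\theta(\nu_1+\nu_2))$ and its analogue for the $R$-post. This agrees with \eqref{eq_q} when the limits differ from the targets. Under that definition, our proof gives (i) unless both $\tth=\theta$ and $\eta=\eta_\theta^*$. It gives the classification in (ii) except at a profile with $g_F^x(\theta m)=0$. There is at most one such $x$, since this expression is affine in $x$ and negative at $x=m$.

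In the excluded case, (i) is false under that definition. Indeed, $\beta_F^\eta=\theta m$, and near this point the probability of a fake tag is the constant $\theta m\in(0,1)$. If the tags are generated from independent uniform variables, then w.p. $1$ they differ only finitely often from independent Bernoulli$(\theta m)$ trials. The central limit theorem gives $P(\beta_{F,k}\ge\theta m)\to1/2$.

$\bullet$ \textit{Total abstention.} The text of \cite{AK} sets the success probability at $(m,0,0)$ to zero, whereas the proof of its Theorem 1 takes it to be positive, as we do. If no reward is paid there, this profile is an additional NE exactly when $Q_p=Q_{np}$. No other profile is affected.

\section{Conclusion}
With success measured by the limiting fractions of fake tags, the polynomial design of \cite{AK} can be verified without finding those limits. Its two constraints on $\eta$ say that the drift points the right way at the two targets. Its rewards make the position of an equilibrium an affine function of the probability of failure. For $x\ge\eta$ that probability is $0$ or $p$, which is why there are at most two equilibria.

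\begin{thebibliography}{9}
\bibitem{crowd} S. Tschiatschek et al., ``Fake news detection in social networks via crowd signals,'' Companion Proceedings of the Web Conference, 2018.
\bibitem{tagging} S. Kapsikar et al., ``Controlling fake news by collective tagging: A branching process analysis,'' IEEE Control Systems Letters 5(6), 2108--2113, 2020.
\bibitem{robust} K. Agarwal and V. Kavitha, ``Robust fake-post detection against real-coloring adversaries,'' arXiv:2309.11530.
\bibitem{AK} K. Agarwal and V. Kavitha, ``Single-out fake posts: participation game and its design,'' American Control Conference, 2023. Numbering refers to arXiv:2303.08484.
\bibitem{thesis} K. Agarwal, \textit{Limiting behaviour of Branching Processes and Online Social Networks}, Ph.D. thesis, IIT Bombay, 2023; arXiv:2406.08594.
\bibitem{KY} H. J. Kushner and G. G. Yin, \textit{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed., Springer, 2003.
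\bibitem{HLS} B. M. Hill, D. Lane and W. Sudderth, ``A strong law for some generalized urn processes,'' Annals of Probability 8(2), 214--226, 1980.
\bibitem{RS} H. Robbins and D. Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \textit{Optimizing Methods in Statistics}, Academic Press, 233--257, 1971.
\bibitem{Kras} M. A. Krasnosel'skii, \textit{Positive Solutions of Operator Equations}, Noordhoff, 1964.
\end{thebibliography}

\section{Appendix}

\pf{Lemma \ref{lem_conv}} Drop the subscript $u$. By \eqref{eq_sign}, the continuous function $G(\beta):=(\beta^*-\beta)g(\beta)$ is positive on $[0,1]\setminus\{\beta^*\}$. Put $V_k:=(\beta_k-\beta^*)^2+1/k$. Since $\frac1{(k+1)^2}+\frac1{k+1}\le\frac1k$, expanding the square with \eqref{eq_rec} gives
\[
E[V_{k+1}|{\cal F}_k]\le V_k-\frac{2G(\beta_k)}{k+1}.
\]
So $V_k$ is a non-negative supermartingale, and converges w.p. $1$. Summing the expectations shows that $\sum_kG(\beta_k)/(k+1)<\infty$ w.p. $1$. Hence, along a subsequence, $G(\beta_k)\to0$ and therefore $\beta_k\to\beta^*$. The limit of $V_k$ is thus $0$. \eop

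\pf{Lemma \ref{lem_NE}} If $\mu_2=0$, then $g_R(\beta)=\alpha_R\nu_1-\beta$, and Lemma \ref{lem_conv} gives $\beta_{R,k}\to\alpha_R\nu_1\le\delta\nu_1$. Thus
\begin{align}\label{eq_nowarn}
\mu_2=0\implies q(\bmu)\ge1-p.
\end{align}
Every NE has $q>0$. Otherwise action $2$ would be strictly worse than action $1$, so $\mu_2=0$, contradicting \eqref{eq_nowarn}. Hence $U(1,\bmu)>U(0,\bmu)$ at every NE, and $\mu_0=0$.

At $\bmu_x$ we have $W=1+(\gamma-1)(m-x)$, so \eqref{eq_reward} gives $C_eW=(\gamma-1)(R-C_e(x-\eta))$. By \eqref{eq_U},
\begin{align*}
&U(2,\bmu_x)-U(1,\bmu_x)\\
&\qquad=\frac{\gamma-1}{W}\Big[C_e(x-\eta)-R\,(1-q(\bmu_x))\Big].
\end{align*}
For $x<\eta$, the bracket is negative although action $2$ is used. For $x=m$, it is at least $C_e(m-x_\eta)>0$ by \eqref{eq_nowarn}, although action $1$ is used. Neither case gives an NE. For $x\in[\eta,m)$, both actions are used and $U(1,\bmu_x)\ge U(0,\bmu_x)$. So $\bmu_x$ is an NE exactly when the bracket vanishes. \eop

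\pf{Theorem \ref{thm_general}} A continuous function with a single zero, and a negative derivative there, satisfies \eqref{eq_sign}.\footnote{The same signs show that $\beta_u^\eta$ is asymptotically stable for $\dot\beta=g_u^\eta(\beta)$ and attracts all of $[0,1]$, which is how \cite{AK} words the first assertion.} Lemma \ref{lem_conv} gives the convergence, and so $q(\bmu_\eta)=1$. Parts (a)--(c) now follow from Lemma \ref{lem_NE}. \eop

\pf{Theorem \ref{thm_main}} We have $\theta\le\tth\le1$, because $\theta_2+\epsilon>\theta$ in the second branch of the algorithm. By choice (i),
\begin{align}\label{eq_bounds}
D\lambda\tth m>1,\qquad \alpha_R<\delta<\lambda\delta m<1.
\end{align}
Together with $\tth>\alpha_F$, this gives $0<\overline\eta<\eta\le\es<m$.

Let $x\in(0,m]$. By \eqref{eq_drift}, $g_u^x(0)>0\ge g_u^x(1)$, and
\[
\frac{g_u^x(\beta)}{\beta}=\frac{\alpha_ux}{\beta}+(m-x)\min\Big\{\lambda_u,\frac1\beta\Big\}-1
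\]
is strictly decreasing on $(0,1]$. So $g_u^x$ has a unique zero $\beta_u^x$, which satisfies \eqref{eq_sign}. By Lemma \ref{lem_conv}, $\beta_{u,k}\to\beta_u^x$ w.p. $1$.

Now evaluate the drift at the two targets. By \eqref{eq_bounds},
\begin{align}
g_F^x(\tth m)&=\alpha_Fx+(m-x)-\tth m\nonumber\\
&=(1-\alpha_F)(\es-x),\label{eq_F}\\
g_R^x(\delta m)&=\alpha_Rx+(m-x)\lambda\delta m-\delta m\nonumber\\
&=(\lambda\delta m-\alpha_R)(\overline\eta-x).\label{eq_R}
\end{align}
Therefore, by \eqref{eq_sign},
\begin{align}\label{eq_test}
\begin{aligned}
\beta_F^x\ge\tth m&\iff x\le\es,\\
\beta_R^x<\delta m&\iff x>\overline\eta.
\end{aligned}
\end{align}
Both hold at $x=\eta$. Hence $q(\bmu_\eta)=1$, and Lemma \ref{lem_NE} gives (i).

The second holds for every $x\in[\eta,m)$, so $q(\bmu_x)\in\{1,1-p\}$ there. Then \eqref{eq_NE} forces $x\in\{\eta,x_\eta\}$ at an NE. Also by Lemma \ref{lem_NE}, $\bmu_{x_\eta}$ is an NE exactly when $q(\bmu_{x_\eta})=1-p$, that is, when $\beta_F^{x_\eta}<\theta m$. By \eqref{eq_sign}, this means $g_F^{x_\eta}(\theta m)<0$, which is \eqref{eq_second}. The last sentence of (ii) follows from \eqref{eq_test} and $\theta\le\tth$. \eop

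\pf{Theorem \ref{thm_second}} Put $x=x_\eta$. The bound for the $R$-post is in \eqref{eq_test}. Since $D\lambda m>1$,
\begin{align*}
g_F^x(\alpha_Fm)&=(m-x)\big(\min\{D\lambda m\alpha_F,1\}-\alpha_F\big)\ge0,\\
g_F^x\big(\tfrac1{D\lambda}\big)&=(1-\alpha_F)(x_F-x).
\end{align*}
The other two bounds follow from \eqref{eq_sign}. \eop

\pf{Lemma \ref{lem_feas}} As in \cite{AK}, consider the quadratic $\phi(l):=D\alpha_Rl^2+\kappa l+\delta\alpha_F$, whose discriminant is $K_\delta$. For $l\in(\alpha_F,1]$, we have $0\le\eta_l^*<m$ and
\[
D(\delta m-\alpha_R\eta_l^*)\,(l-f(l))=\frac{m\,\phi(l)}{1-\alpha_F}.
\]
So $l-f(l)$ has the sign of $\phi(l)$. Note that $\phi(1)=\delta(D-1)(1-\alpha_F)>0$.

If $\theta\le f(\theta)$, then $\phi(\theta)\le0<\phi(1)$. Hence $K_\delta\ge0$, and the larger root $\theta_2$ lies in $[\theta,1)$. Since $1-\delta(1-\alpha_F)/\alpha_R<\alpha_F<\theta_2$, the algorithm sets $\tth=\min\{\theta_2+\epsilon,1\}$, with $\epsilon>0$ arbitrary. Thus $\phi(\tth)>0$ in both branches, and $\tth<1$ can be arranged exactly when $\theta<1$.

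Consider choice (i). Both lower bounds are below $1/(\delta m)$, as $\delta<\tth\le1<D$. Next, $\tth>f(\tth)=1/(Dm\Lambda)$ gives $1/(D\tth m)<\Lambda$. The remaining difference,
\[
\Lambda-\frac1m=\frac{(\delta-\alpha_R)\es}{\delta m(m-\es)},
\]
is positive exactly when $\tth<1$. Finally, the identity \eqref{eq_R} uses only choice (i), and $\lambda<\Lambda$ says that its value at $x=\es$ is negative. So $\overline\eta<\es$, and choice (ii) is possible. \eop

\end{document}
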